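# Subtypes of Small Types, Resized Once, Resized Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariant universe subtyping, a subtype of a type in $\mathsf{Type}_i$ is judgmentally equal to a type in $\mathsf{Type}_i$. Contravariant subtyping loses this property. We ask whether it can be restored by *resizing*, that is, by adding for each such subtype a judgmentally equal constant in $\mathsf{Type}_i$.

We answer the question for Jiang and Hu's McTT$_\subseteq$, a Martin-Löf type theory with natural numbers, $\Pi$ types and cumulative universes. One round of resizing, applied at all levels and in all contexts at once, is consistent. A second round, applied to the subtypes derivable after the first, is inconsistent. The first round goes beyond impredicativity: it makes Church encodings small even when they eliminate into higher universes. Our consistency proof is carried out in ZFC. It uses a model of untyped terms in which a Löwenheim–Skolem argument reduces quantification over large types to quantification over inert names. We do not prove normalization.

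## 1 Introduction

Dependent type theories avoid Girard's paradox by sorting types into universes. Cumulative hierarchies are often presented by subtyping, with $\mathsf{Type}_i\subseteq\mathsf{Type}_j$ for $i\le j$, and subtyping is read as inclusion of sets [Timany and Sozeau 2017]. This reading suggests a principle about size, because a subset of a small set is small:

> If $\Delta\vdash A\subseteq B$ and $\Delta\vdash B:\mathsf{Type}_i$, then $A$ is judgmentally equal to a type in $\mathsf{Type}_i$.

The principle holds in McTT [Jang et al. 2025], where $\Pi$ types are invariant in their inputs. There the normal forms of $A$ and $B$ differ at most in the level of a final universe.

Jiang and Hu [2026] study McTT$_\subseteq$, in which input types are compared contravariantly:
$$\frac{\Gamma\vdash A'\subseteq A\qquad \Gamma,x{:}A'\vdash B\subseteq B'}{\Gamma\vdash\Pi(x{:}A).B\subseteq\Pi(x{:}A').B'}$$
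(well-formedness premises omitted). Here the principle fails. The type $\mathsf{Type}_1\to\mathsf{Nat}$ is a subtype of $\mathsf{Type}_0\to\mathsf{Nat}:\mathsf{Type}_1$, but it is normal and its principal type is $\mathsf{Type}_2$. In a contravariant theory, a large type can sit inside a small one.

Can we declare such types small? Doing so looks dangerous. Every universe above the lowest becomes closed under quantification over itself. Even $\Pi(X{:}\mathsf{Type}_{100}).\,X\to X$ falls into $\mathsf{Type}_1$, which the usual impredicative rule does not allow, since $X\to X$ is large.

We show that it is nevertheless safe, provided that it is done only once. Let $\mathsf T_0$ be McTT$_\subseteq$, and let $\mathsf T_{r+1}$ extend $\mathsf T_r$ with a small copy of every subtype of a small type of $\mathsf T_r$.

**Main theorem.** *$\mathsf T_1$ is consistent, and $\mathsf T_2$ is inconsistent.*

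The paper contributes the following.

1. We show that in $\mathsf T_0$ every subtype of a small type is equal to a *polar* type, in which large universes occur only negatively (Lemma 3.3).
2. We build a model in which all polar types, at all levels, are small (Theorem 5.5). Their quantifiers may range over arbitrarily high universes, and their variables may occur as types.
3. We derive a contradiction from one resizing in the first round followed by one in the second (Theorem 3.4).

Section 2 gives examples and the idea of the model. Section 3 defines the theories and proves the syntactic results. Section 4 constructs the model, and Section 5 proves that it validates resizing. Sections 6 and 7 discuss limits and related work, and Section 8 concludes.

## 2 A Bird's-eye View of Resizing

### 2.1 Resizing by Examples

For $i\ge1$ and a variable $F:\mathsf{Type}_i\to\mathsf{Type}_i$, we have
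$$\Pi(X{:}\mathsf{Type}_i).\,F\,X\ \subseteq\ \Pi(X{:}\mathsf{Type}_0).\,F\,X\ :\ \mathsf{Type}_i .$$
So $\mathsf T_1$ has an operator $\forall_i:(\mathsf{Type}_i\to\mathsf{Type}_i)\to\mathsf{Type}_i$ that computes to the product.

The more unusual instances have large output types. For $Y:\mathsf{Type}_1$, $Z:Y\to\mathsf{Type}_1$, $y,y':Y$ and any $n$, the following encodings of trees and of equality have copies in $\mathsf{Type}_1$:
$$\Pi(X{:}\mathsf{Type}_n).\,\big(\Pi(y{:}Y).(Z\,y\to X)\to X\big)\to X,\qquad \Pi(P{:}Y\to\mathsf{Type}_n).\,P\,y\to P\,y'.$$
Both still eliminate into $\mathsf{Type}_n$. Encodings need not be positive in $X$ either. The type
$$\Pi(X{:}\mathsf{Type}_2).\,((X\to X)\to X)\to(X\to X\to X)\to X$$
encodes the closed types of System F, and it has a copy in $\mathsf{Type}_1$. An element $t$ decodes to an actual type by $t\;\mathsf{Type}_1\;\forall_1\;(\lambda Y\,Z.\,Y\to Z)$.

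### 2.2 A Journey to a Model

We interpret a type as a partial equivalence relation (PER) on untyped terms, so that subtyping is inclusion. To make room for impredicativity, we add inert *names* that stand for arbitrary PERs. Each name has a level. A type in $\mathsf{Type}_i$ must be *$i$-flat*, meaning that it ignores all names of level at least $i$. There are few enough such types to name them all at level $i$.

Resizing a type $A$ into $\mathsf{Type}_i$ then raises two problems.

* The meaning of $A$ quantifies over universes that are defined after $\mathsf{Type}_i$, and in terms of it.
* The meaning of $A$ must be flat, although its elements manipulate large data.

One construction solves both. Given a large type $X$, we pull it back along a renaming whose image is a small, Skolem-closed set of terms. The pullback has a short description, so it can be tested without reference to any universe. Polarity lets us carry the result of the test back to $X$. We can also choose the renaming so that it erases the unwanted names of a given element of $A$, and this gives flatness.

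## 3 McTT$_\subseteq$ with Resizing

### 3.1 Syntax and Judgments

We use the syntax and rules of Jiang and Hu [2026, Section 3 and Appendix A], written with named variables. There are universes $\mathsf{Type}_n$, $\Pi$ types with $\beta\eta$, natural numbers with a recursor into any universe, and explicit substitutions. Subtyping $\subseteq$ is generated by judgmental equality $\approx$, cumulativity, transitivity and the rule of Section 1.

**Definition 3.1 (Resizing).** Let $A$ be a type in context $\Delta=\vec x:\vec D$ of a theory $\mathsf T$. *Resizing* the triple $(\Delta,A,i)$ adds:

* a constant $c:\Pi\Delta.\,\mathsf{Type}_i$ in every well-formed context, with $c[\sigma]\approx c$;
* the equation $\Delta\vdash c\,\vec x\approx A:\mathsf{Type}_j$, for each $j\ge i$ such that $\mathsf T$ derives $\Delta\vdash A:\mathsf{Type}_j$.

The theory $\mathsf T_{r+1}$ resizes every triple for which $\mathsf T_r$ derives $\Delta\vdash A\subseteq B$ and $\Delta\vdash B:\mathsf{Type}_i$ for some $B$.

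The new constants may be applied to any well-typed arguments of the extended theory. A theory is *consistent* if $\Pi(X{:}\mathsf{Type}_0).X$ has no closed inhabitant.

The *erasure* $|M|$ is an untyped $\lambda$-term with constants. It drops $\lambda$-annotations and motives and carries out explicit substitutions. It sends $\mathsf{Type}_n$ to a constant $\mathsf U_n$, and $\Pi(x{:}A).B$ to $\mathsf{Pi}\,|A|\,(\lambda x.|B|)$. It keeps $\mathsf{Nat}$ and the constants $c$. Numbers become Scott numerals. The recursor becomes a term $\mathsf{rec}$, defined with a fixed-point combinator, that satisfies
$$\mathsf{rec}\,z\,s\,\mathsf{zero}=z,\qquad \mathsf{rec}\,z\,s\,(\mathsf{succ}\,n)=s\,n\,(\mathsf{rec}\,z\,s\,n).$$
By induction on derivations, terms that are judgmentally equal in $\mathsf T_0$ have $\beta\eta$-equal erasures.

### 3.2 Syntactic Properties

Besides presupposition, we use three results of Jiang and Hu about $\mathsf T_0$. View a normal type as a tree of $\Pi$s. Its root is *positive*, and polarity flips on passing to an input type.

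* **(F1)** If $\Gamma\vdash A:\mathsf{Type}_j$, then $A$ has a normal form $V$, independent of $j$, with $\Gamma\vdash A\approx V:\mathsf{Type}_j$. This is soundness of normalization by evaluation.
* **(F2)** If $\Gamma\vdash A\subseteq B$, their normal forms have the same tree shape. Corresponding leaves are either equal up to $\lambda$-annotations or both universes. At a positive universe leaf, the level in $A$ is at most the level in $B$. This is completeness of the renormalization-free algorithm.
* **(F3)** Type inference is sound, and it finds a principal type for each well-typed term without explicit substitutions. A $\Pi$ type infers the maximum of the levels of its components. A variable, an application and a recursor infer the normal form of the declared type, the instantiated output type and the instantiated motive, respectively.

**Definition 3.2 (Polar types).** An *$i$-polar type* over $\Delta$ is a type of $\mathsf T_0$ together with a parse of it as an *output* $O$ of the grammar
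$$O::=L\mid\Pi(x{:}I).\,O\qquad\qquad I::=L\mid \mathsf{Type}_n\ (n\ge i)\mid\Pi(y{:}O).\,I .$$
Each node must be a well-formed type in its context, which is $\Delta$ extended by the binders in scope.

An *input* $I$ of the form $\Pi(y_1{:}O_1)\cdots\Pi(y_m{:}O_m).\,\mathsf{Type}_n$ with $n\ge i$ is an *arity* of length $m$ and level $n$. If $n>i$, the arity and the variable bound with it are *large*. Variables of $\Delta$ are never called large. Each leaf $L$ must be of one of two kinds:

* *small*: it has type $\mathsf{Type}_i$ in its context;
* *large*: it is $x\,M_1\cdots M_m$, where $x$ is a large variable whose arity has length $m$.

**Lemma 3.3 (Polar form).** *If $\mathsf T_0$ derives $\Delta\vdash A\subseteq B$ and $\Delta\vdash B:\mathsf{Type}_i$, then the normal form of $A$ is $i$-polar.*

*Proof.* Let $V$ and $W$ be the normal forms of $A$ and $B$. By (F1) and (F3), all their nodes are well formed, and each node of $W$ infers a universe of level at most $i$. So the universe leaves of $W$ have level below $i$. By (F2), so do the positive universe leaves of $V$. Parse positive nodes as outputs and negative nodes as inputs. It remains to classify the neutral leaves.

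Let $L=h\,M_1\cdots M_p$ be a neutral leaf of $V$, where $h$ is a variable or a recursor. It infers some $\mathsf{Type}_m$. The corresponding leaf of $W$ infers $\mathsf{Type}_{m'}$ with $m'\le i$.

The erasure of the inferred type is obtained from that of the type of $h$ by $p$ steps, each replacing $\mathsf{Pi}\,a\,f$ by $f\,|M_j|$. These steps are well defined up to $\beta\eta$, by the Church–Rosser theorem. The terms $|M_j|$ are the same in $V$ and $W$ by (F2).

If $h$ is a recursor or a variable of $\Delta$, its type also has the same erasure on both sides. Hence $m=m'$.

Otherwise $h$ is bound in the tree. Its types in $V$ and $W$ each consist of $q$ binders followed by a leaf, say $Z$ and $Z'$. We have $p\ge q$, since $L$ infers a universe. If $Z$ is not a universe, then $|Z|=|Z'|$, and again $m=m'$. If $Z=\mathsf{Type}_n$, then $p=q$ and $m=n$. When $n>i$, the leaf $Z$ is negative, so $h$ is a large variable and $L$ is large.

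In all other cases $m\le i$, so $L$ is small. ∎

### 3.3 The Second Round

**Theorem 3.4.** *$\mathsf T_2$ is inconsistent.*

*Proof.* In the context $X:\mathsf{Type}_0$ we have $(\mathsf{Type}_1\to X)\subseteq(\mathsf{Type}_0\to X):\mathsf{Type}_1$. The first round therefore gives $c_1:\mathsf{Type}_0\to\mathsf{Type}_1$ with $c_1X\approx(\mathsf{Type}_1\to X)$. So $\mathsf T_1$ derives
$$\mathsf{Box}:=\Pi(X{:}\mathsf{Type}_2).\,(\mathsf{Type}_1\to X)\to X\ \ \subseteq\ \ \Pi(X{:}\mathsf{Type}_0).\,c_1X\to X\ \ :\ \mathsf{Type}_1 .$$
The second round gives $c_2:\mathsf{Type}_1$ with $c_2\approx\mathsf{Box}$. Define
$$\mathsf{up}:=\lambda Y\,X\,k.\;k\,Y\ :\ \mathsf{Type}_1\to c_2,\qquad \mathsf{down}:=\lambda b.\;b\;\mathsf{Type}_1\,(\lambda Y.Y)\ :\ c_2\to\mathsf{Type}_1 .$$
Then $\mathsf{down}\,(\mathsf{up}\,Y)\approx Y:\mathsf{Type}_1$.

The pure type system with $*:*$ has a closed term of type $\Pi(X{:}*).X$ [Girard 1972; Hurkens 1995]. This remains so when its conversion is presented as judgmental equality [Adams 2006]. Translate it by
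$$*^\circ=\mathsf{up}\,c_2,\qquad(\Pi(x{:}A).B)^\circ=\mathsf{up}\,\big(\Pi(x{:}\mathsf{down}\,A^\circ).\,\mathsf{down}\,B^\circ\big),\qquad(\lambda(x{:}A).M)^\circ=\lambda(x{:}\mathsf{down}\,A^\circ).M^\circ,$$
leaving variables and applications in place. We have
$$\mathsf{down}\,*^\circ\approx c_2,\qquad \mathsf{down}\,(\Pi(x{:}A).B)^\circ\approx\Pi(x{:}\mathsf{down}\,A^\circ).\,\mathsf{down}\,B^\circ .$$
By induction on derivations, $M:A$ therefore gives $M^\circ:\mathsf{down}\,A^\circ$, and likewise for equalities. We obtain a closed term of type $\Pi(X{:}c_2).\,\mathsf{down}\,X$. Apply it to $\mathsf{up}\,(\Pi(X{:}\mathsf{Type}_0).X)$. ∎

## 4 An Untyped Domain and its PER Model

Fix a set $\mathcal R$ of triples $(\Delta,A,i)$ of $\mathsf T_0$, in each of which $A$ is judgmentally equal to an $i$-polar type over $\Delta$. For the constant $c$ of such a triple, choose one such polar type $P_c$, and call $i$ the level of $c$.

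### 4.1 Untyped Domain

Let $\mu_0=\aleph_0$ and $\mu_{n+1}=2^{\mu_n}$. Take disjoint sets $\mathcal N_n$ of *names of level $n$*, with $|\mathcal N_n|=\mu_{n+1}$. Thus $|\mathcal N_{<n}|\le\mu_n$. Each name $H$ provides constants $H^0,H^1,\dots$, whose index is called the *height*. As a term, $H$ means $H^0$.

Let $\Lambda$ be the set of closed $\lambda$-terms modulo $\beta\eta$ over the constants $\bot$, $\mathsf{Nat}$, $\mathsf{Pi}$, $\mathsf U_n$, $c$ and $H^h$. No constant has a reduction rule. By Church–Rosser, an element of the form $\kappa\,t_1\cdots t_m$, with $\kappa$ a constant, determines $\kappa$, $m$ and the $t_j$.Let $\sqsubseteq$ be the preorder on $\Lambda$ generated by the steps
$$F\,\bot\sqsubseteq F\,t,\qquad F\,H^h\sqsubseteq F\,H^{h+1}\qquad(F,t\in\Lambda).$$
Application is monotone in both arguments, and $\bot$ is least.

**Lemma 4.1 (Heads).** *Let $\kappa\neq\bot$ be a constant. If $\kappa\,\vec t\sqsubseteq s$, then $s=\kappa'\,\vec s$ with $\vec t\sqsubseteq\vec s$, where $\kappa'$ is $\kappa$ or the same name at a greater height. If a numeral is below $s$, then $s$ is that numeral.*

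*Proof.* It suffices to treat one step $F\,a\sqsubseteq F\,a'$, in which $a$ is a constant. By Church–Rosser, $F\,a$ reduces to a term $\kappa\,\vec u$. Constants are inert, so this reduction lifts to a reduction of $F\,z$, for a fresh variable $z$. The head of the result is $\kappa$, or it is $z$ and $a=\kappa$. Now substitute $a'$ for $z$. Numerals are normal and contain no constants, so the same argument applies to them. ∎

A *renaming* $\theta$ sends each $H^h$ to some $K^l$ or to $\bot$, monotonically in $h$, and fixes the other constants. It acts on $\Lambda$, commutes with application and is monotone.

For a set $S$ of names, the renaming $r_S$ fixes the names in $S$ and sends all others to $\bot$. Its image is written $\Lambda_S$. We put $e_i=r_{\mathcal N_{<i}}$. Note that $r_St\sqsubseteq t$.

### 4.2 Candidates and Tables

A *candidate* is a PER $C$ on $\Lambda$ such that $t\,C\,u$ and $t\sqsubseteq t'$ imply $t'\,C\,u$. We write $t\in C$ for $t\,C\,t$. The pullback
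$$\theta^{-1}C=\{(t,u)\mid\theta t\;C\;\theta u\}$$
along a renaming is again a candidate. We say that $S$ *supports* $C$ if $C=r_S^{-1}C$, and that $C$ is *$i$-flat* if $\mathcal N_{<i}$ supports it. Equality on numerals is a $0$-flat candidate $\mathbb N$, by Lemma 4.1.

A *family* on a candidate $A$ assigns a candidate $B(a)$ to each $a\in A$, with $B(a)=B(a')$ whenever $a\,A\,a'$. Its product is the candidate
$$\textstyle\prod(A,B)=\{(g,g')\mid g\,a\;B(a)\;g'a'\text{ whenever }a\,A\,a'\}.$$
The product is $i$-flat if all $B(a)$ are, because $e_i(g\,a)=e_i((e_ig)\,a)$.

A *table of level $n$* is a partial map $\tau$ from finite lists over $\Lambda$ to $n$-flat candidates, with two properties.

* If $\tau(\vec t)$ is defined and $\vec t\sqsubseteq\vec s$, then $\tau(\vec s)=\tau(\vec t)$.
* Some $Q\subseteq\mathcal N_{\le n}$ with $|Q|\le\mu_n$ *supports* $\tau$, meaning that $\tau=\tau\circ r_Q$.

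There are at most $2^{\mu_n}$ candidates that are $n$-flat, and $\mu_{n+1}^{\mu_n}=\mu_{n+1}$. So there are at most $\mu_{n+1}$ tables of level $n$. Assign to each $H\in\mathcal N_n$ a table $\tau_H$ of level $n$, using every such table $\mu_{n+1}$ times.

A name $H$ of level $n\ge i$ is an *$i$-test* if a single set $Q\subseteq\mathcal N_{\le i}$ with $|Q|\le\mu_i$ supports both $\tau_H$ and all its values. Let $\mathbb T_{i,n}$ relate $H^h\,\vec t$ to $K^l\,\vec s$ when $H$ and $K$ are $i$-tests of level $n$, and $\tau_H(\vec t)$ and $\tau_K(\vec s)$ are defined and equal. This is a candidate by Lemma 4.1. None of these definitions refers to the meaning of a universe.

### 4.3 Evaluation of Types

By recursion on $j$, we define a relation $t\Downarrow_jC$ and the PER
$$\mathbb U_j=\{(t,t')\mid t\Downarrow_jC\text{ and }t'\Downarrow_jC\text{ for some }C\}.$$
The relation $\Downarrow_j$ is generated by the following rules.

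* **(E1)** $\mathsf{Nat}\Downarrow_j\mathbb N$, and $\mathsf U_m\Downarrow_j\mathbb U_m$ for $m<j$.
* **(E2)** $H^h\,\vec t\Downarrow_j\tau_H(\vec t)$, if $H$ has level at most $j$ and the value is defined.
* **(E3)** $\mathsf{Pi}\,a\,f\Downarrow_j\prod(A,B)$, if $a\Downarrow_jA$, $B$ is a family on $A$, and $f\,x\Downarrow_jB(x)$ for all $x\in A$.
* **(E4)** $c\,\vec t\Downarrow_jC$, if $c$ has level $i\le j$, $P_c;\vec t\downarrow C$, and $C$ is $i$-flat.

The judgment $T;\rho\downarrow C$ in (E4) is *test evaluation*. Here $T$ is a node of $P_c$, and $\rho$ is a list of terms for the context of $T$. We write $M[\rho]$ for $|M|$ with $\rho$ substituted. For $c$ of level $i$, test evaluation is generated simultaneously with $\Downarrow_i$.

* **(T1)** For a small leaf, $L;\rho\downarrow C$ if $L[\rho]\Downarrow_iC$.
* **(T2)** For a large leaf, $x\,\vec M;\rho\downarrow C$ if $\rho(x)$ is an $i$-test $H$ and $\tau_H(\vec M[\rho])=C$.
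* **(T3)** $\mathsf{Type}_n;\rho\downarrow\mathbb T_{i,n}$ for $n\ge i$.
* **(T4)** Suppose $D$ is not an arity. Then $\Pi(x{:}D).T;\rho\downarrow\prod(A,B)$ if $D;\rho\downarrow A$, $B$ is a family on $A$, and $T;(\rho,a)\downarrow B(a)$ for all $a\in A$.
* **(T5)** Suppose $D$ is an arity of level $n$, that $D;\rho\downarrow A$, and that $T;(\rho,H)\downarrow B_H$ for every $i$-test $H\in A$ of level $n$. Then
$$\Pi(x{:}D).T;\rho\ \downarrow\ \{(g,g')\mid g\,H\;B_H\;g'H\text{ for all these }H\}.$$

The relations being defined occur only positively in the premises, so this is an inductive definition.

**Lemma 4.2 (Properties of evaluation).**

1. *If $t\Downarrow_jC$ and $j\le j'$, then $t\Downarrow_{j'}C$.*
2. *If $t\Downarrow_jC$ and $t\Downarrow_{j'}C'$, then $C=C'$.*
3. *If $t\Downarrow_jC$ and $e_{j+1}t\sqsubseteq t'$, then $t'\Downarrow_jC$.*
4. *If $t\Downarrow_jC$, then $C$ is a $j$-flat candidate. Moreover, $\mathbb U_j$ is a $(j+1)$-flat candidate.*

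*Proof.* We use induction on $j$ and then on derivations. Part 1 is immediate. Part 2 is proved together with the functionality of test evaluation. The head of a term determines the rule that applies to it, and so does the form of a node.

For part 3, Lemma 4.1 shows that $t'$ has the same form as $t$. In (E2), the table is monotone and supported within $\mathcal N_{\le j}$. In (E3), we have $e_{j+1}(f\,x)\sqsubseteq f'x$, so the induction hypothesis applies.

In (E4), the new arguments satisfy $e_{i+1}\vec t\sqsubseteq\vec t\,'$. Replace $\vec t$ by $\vec t\,'$ throughout the test derivation, keeping the values of the bound variables. Each use of (T1) survives by the induction hypothesis. Each use of (T2) survives because the table of an $i$-test is monotone and supported within $\mathcal N_{\le i}$.

For part 4, the first claim follows by inspecting the rules. The second follows from parts 2 and 3, since $t\Downarrow_jC$ holds if and only if $e_{j+1}t\Downarrow_jC$. ∎

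### 4.4 The Fundamental Theorem

Write $[\![A]\!]\rho$ for the unique $C$ such that $A[\rho]\Downarrow_jC$ for some $j$, when there is one. Related environments are defined by recursion on the context. The empty lists are related, and $(\rho,a)\sim(\rho',a')$ in $\Gamma,x{:}A$ if $\rho\sim\rho'$ in $\Gamma$ and $a\;[\![A]\!]\rho\;a'$. An environment is *valid* if it is related to itself.

Call $A$ a *semantic type* over $\Gamma$ if, for some $j$, we have $A[\rho]\;\mathbb U_j\;A[\rho']$ whenever $\rho\sim\rho'$. A context is valid if each entry is a semantic type over its prefix, and then $\sim$ is a PER.

A judgment is *valid* if its contexts are valid, its types are semantic types, and the appropriate condition below holds.

* For $M\approx M':A$, we require $M[\rho]\;[\![A]\!]\rho\;M'[\rho']$ whenever $\rho\sim\rho'$. Typing is the case $M=M'$.
* For $A\subseteq B$, we require $[\![A]\!]\rho\subseteq[\![B]\!]\rho$ for valid $\rho$.
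* Substitutions, and pairs of equal substitutions, must send related environments to related environments.
* Context subtyping must be an inclusion of the relations $\sim$.

**Theorem 4.3 (Fundamental theorem).** *Every rule of $\mathsf T_0$ preserves validity, also for expressions that contain the constants $c$.*

*Proof.* The rules for universes follow from (E1) and Lemma 4.2(1).

For the formation of $\Pi(x{:}A).B$, the second premise relates $B[\rho,a]$ to $B[\rho',a']$ in $\mathbb U_j$ for all related $a,a'$. So $a\mapsto[\![B]\!](\rho,a)$ is a family. By (E3), both instances of the $\Pi$ type evaluate to its product. Abstraction and application follow from this description and $\beta$-conversion.

For subtyping of $\Pi$ types, let $g,g'$ be related in the left-hand product. Arguments $a,a'$ related in $[\![A']\!]\rho$ are related in $[\![A]\!]\rho$. So $g\,a$ and $g'a'$ are related in $[\![B]\!](\rho,a)\subseteq[\![B']\!](\rho,a)$.

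The recursor is handled by induction on the numeral that is the value of its scrutinee. Variables, substitutions, subsumption and the other subtyping rules follow directly from the definitions.

Symmetry and transitivity hold because all relations are PERs. Each congruence rule is proved as the corresponding typing rule is. In every other equation, the two sides have $\beta\eta$-equal erasures, and the typing cases applied to the premises show that one side is valid. ∎

In particular, every node of $P_c$ is a semantic type over its context. Every small leaf evaluates by $\Downarrow_i$ in every valid environment.

## 5 Resizing and its Correctness Proof

Fix a constant $c$ of level $i$, and write $P$ for $P_c$. We must show that test evaluation computes the true meaning of $P$, and that this meaning is $i$-flat.

### 5.1 Shrinking the Domain

Call a set $S$ of names *closed* if $\mathcal N_{<i}\subseteq S$, $|S|\le\mu_i$, and $\Lambda_S$ contains counterexamples in the following sense. Let $T=\Pi(x{:}D).T'$ be a node of $P$, let $\rho$ be a valid environment over $\Lambda_S$, and let $g,g'\in\Lambda_S$ be unrelated in $[\![T]\!]\rho$. Then there are $a,a'\in\Lambda_S$, related in $[\![D]\!]\rho$, such that $g\,a$ and $g'a'$ are unrelated in $[\![T']\!](\rho,a)$.

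Every set of at most $\mu_i$ names is contained in a closed set. To see this, add $\mathcal N_{<i}$ and then the names of chosen counterexamples, in $\omega$ stages. Each stage adds at most $\mu_i$ names.

Given a closed $S$ and a number $k$, choose an injection $\iota:S\setminus\mathcal N_{\le i}\to\mathcal N_i\setminus S$. Define a renaming $\theta$ by
$$\begin{aligned}
\theta(H^h)&=H^h&&\text{for }H\in\mathcal N_{<i},\\
\theta(H^{h+k})&=H^h&&\text{for }H\in S\cap\mathcal N_i,\\
\theta(\iota(H)^{h+k})&=H^h&&\text{for }H\in S\setminus\mathcal N_{\le i},
\end{aligned}$$
sending all other name constants to $\bot$. Let $S'$ be the union of $S\cap\mathcal N_{\le i}$ and the image of $\iota$. The following properties can be checked on constants.

* **(R1)** $\theta$ maps $\Lambda$ onto $\Lambda_S$.
* **(R2)** $\theta=\theta\,r_{S'}$, where $S'\subseteq\mathcal N_{\le i}$ and $|S'|\le\mu_i$.
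* **(R3)** $e_i\theta=e_i$. Hence $\theta^{-1}C=C$ for every $i$-flat $C$.
* **(R4)** $e_{i+1}\theta t\sqsubseteq t$ for all $t$.
* **(R5)** $\theta t\sqsubseteq t$ for $t\in\Lambda_S$.
* **(R6)** If $k=0$ and $Q\subseteq S\cap\mathcal N_{\le i}$, then $r_Q\theta=r_Q$.

For a term $a$ and an arity of length $m$ and level $n$, define
$$\tau_a(t_1,\dots,t_m)=\theta^{-1}C\qquad\text{when}\qquad a\,(\theta t_1)\cdots(\theta t_m)\Downarrow_nC .$$
This partial map is well defined and monotone by Lemma 4.2. By (R2), the set $S'$ supports it and all its values. The values are $n$-flat: for $n>i$ because $S'\subseteq\mathcal N_{<n}$, and for $n=i$ by (R3). So $\tau_a$ is a table of level $n$.

A *copy* of $a$ is a name of level $n$ outside $S'$ whose table is $\tau_a$. Copies exist, they are $i$-tests, and $\theta$ sends them to $\bot$.

### 5.2 Transfer

Fix a node $T_*$ and a valid environment $\rho_*$ for it over $\Lambda_S$. We make two assumptions.

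* The environment $\rho_*$ sends each large variable to an $i$-test whose set $Q$ is contained in $S$.
* If the context of $T_*$ has any large variable, then $k=0$.

Consider a node in the subtree of $T_*$. Call the variables of its context that are not covered by $\rho_*$ *new*. Write $\rho'\rhd\rho$ if $\rho'$ and $\rho$ are valid environments for this node, both extend $\rho_*$, the entries of $\rho$ lie in $\Lambda_S$, and each new variable $z$ satisfies:

* $\rho(z)=\theta\rho'(z)$, if $z$ is not large;
* $\rho'(z)$ is a copy of $\rho(z)$, if $z$ is large.

**Lemma 5.1 (Transfer).** *Let $\rho'\rhd\rho$.*

1. *For a leaf $L$, we have $[\![L]\!]\rho'=\theta^{-1}[\![L]\!]\rho$.*
2. *For an output $O$, we have $[\![O]\!]\rho'\subseteq\theta^{-1}[\![O]\!]\rho$.*
3. *For an input $I$ that is not a large arity, we have $\theta^{-1}[\![I]\!]\rho\subseteq[\![I]\!]\rho'$.*
4. *Let $I$ be an arity and $a\in[\![I]\!]\rho$. Every copy $H$ of $a$ lies in $[\![I]\!]\rho'$. If $I$ has level $i$ and $\theta a'=a$, then $H\;[\![I]\!]\rho'\;a'$.*

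*Proof.* We start with two observations. First, $\theta\rho'\sqsubseteq\rho$, by (R5) and because $\theta$ sends copies to $\bot$.

Second, let $\rho''$ agree with $\rho$ on the new large variables and with $\rho'$ elsewhere. Then
$$e_{i+1}\rho\sqsubseteq\rho''\qquad\text{and}\qquad e_{i+1}\rho'\sqsubseteq\rho''.\tag{$*$}$$
The first inequality uses (R4). The second holds because the copies at large variables have level above $i$.

*Part 1.* If $L$ is small, then $L[\rho]\Downarrow_iC$ and $L[\rho']\Downarrow_iC'$ for some $C,C'$. By $(*)$ and Lemma 4.2(3), the term $L[\rho'']$ evaluates to both. So $C=C'$, and this candidate equals its pullback by (R3).

Next let $L=x\,\vec M$, where $x$ is large but not new, and put $H=\rho_*(x)$. The two meanings are $\tau_H(\vec M[\rho])$ and $\tau_H(\vec M[\rho'])$. The table is monotone and supported within $\mathcal N_{\le i}$, so by $(*)$ both equal $\tau_H(\vec M[\rho''])$. In this case $k=0$, so this candidate equals its pullback by (R6).

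Finally let $x$ be large and new. The meaning $[\![L]\!]\rho'$ exists and can only come from (E2). It is therefore $\theta^{-1}C$, where $\rho(x)\,\vec M[\theta\rho']\Downarrow_nC$. This last term is below $L[\rho]$, so $C=[\![L]\!]\rho$.

We prove parts 2–4 together by induction on the node. Part 1 covers the leaves.

*Part 2.* Let $O=\Pi(x{:}I).O'$ and $g\;[\![O]\!]\rho'\;g'$. The terms $\theta g$ and $\theta g'$ lie in $\Lambda_S$, and $S$ is closed. So it suffices to test them on $a,b\in\Lambda_S$ that are related in $[\![I]\!]\rho$.

Suppose $I$ is not large. By (R1), choose $a',b'$ with $\theta a'=a$ and $\theta b'=b$. They are related in $[\![I]\!]\rho'$ by part 3, and $(\rho',a')\rhd(\rho,a)$. Apply part 2 for $O'$ to $g\,a'$ and $g'b'$. It relates $(\theta g)\,a$ and $(\theta g')\,b$ in $[\![O']\!](\rho,a)$.

Suppose $I$ is large, and let $H$ be a copy of $a$. By part 4, $(\rho',H)\rhd(\rho,a)$. Apply part 2 for $O'$ to $g\,H$ and $g'H$. It relates $(\theta g)\,\bot$ and $(\theta g')\,\bot$ in $[\![O']\!](\rho,a)$. Upward closure replaces the two arguments by $a$ and $b$.

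*Part 3.* If $I=\mathsf{Type}_i$, then $\theta t\Downarrow_iC$ implies $t\Downarrow_iC$, by (R4) and Lemma 4.2(3).

Otherwise let $I=\Pi(y{:}O).I'$ and $\theta g\;[\![I]\!]\rho\;\theta g'$. Take $u,v$ related in $[\![O]\!]\rho'$. By part 2, $\theta u$ and $\theta v$ are related in $[\![O]\!]\rho$, so $(\rho',u)\rhd(\rho,\theta u)$. Then $\theta(g\,u)$ and $\theta(g'v)$ are related in $[\![I']\!](\rho,\theta u)$. Part 3 for $I'$ relates $g\,u$ and $g'v$ in $[\![I']\!](\rho',u)$.

*Part 4.* Let $I=\Pi(\vec y{:}\vec O).\mathsf{Type}_n$, and let $\vec u,\vec v$ be related argument lists over $\rho'$. Applying part 2 to $O_1,\dots,O_m$ in turn shows that $\theta\vec u$ and $\theta\vec v$ are related argument lists over $\rho$. Hence $a\,(\theta\vec u)$ and $a\,(\theta\vec v)$ evaluate by $\Downarrow_n$ to the same $C$. So $H\,\vec u$ and $H\,\vec v$ both evaluate by $\Downarrow_n$ to $\theta^{-1}C$.

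If $n=i$, then $\theta^{-1}C=C$. Also $a'\,\vec v\Downarrow_iC$, as in part 3, because $\theta(a'\,\vec v)=a\,(\theta\vec v)$. ∎

### 5.3 Consistency

We apply transfer twice. The first application uses the heights of names.

**Lemma 5.2 (Flatness).** *For every valid environment $\rho$ of $\Delta$, the candidate $[\![P]\!]\rho$ is $i$-flat.*

*Proof.* Let $g\;[\![P]\!]\rho\;g'$, and fix representatives of these terms. Choose a closed $S$ with $\rho$ over $\Lambda_S$. Choose $k$ above all heights in $g$ and $g'$, so that $\theta g=e_ig$ and $\theta g'=e_ig'$.

Take $T_*=P$ and $\rho_*=\rho$. There are no large variables in $\Delta$, so Lemma 5.1(2) applies and gives $e_ig\;[\![P]\!]\rho\;e_ig'$. The converse implication is upward closure. ∎

Call an environment for a node a *test environment* if it is valid and sends every variable bound in $P$ with an arity to an $i$-test.

**Lemma 5.3 (Tests suffice).** *Let $T=\Pi(x{:}I).O$ be a node, where $I$ is an arity of level $n$, and let $\rho$ be a test environment. Then $g\;[\![T]\!]\rho\;g'$ holds if and only if*
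$$g\,H\;\;[\![O]\!](\rho,H)\;\;g'H\quad\text{for every $i$-test }H\in[\![I]\!]\rho\text{ of level }n.$$

*Proof.* Only sufficiency needs proof. Choose a closed $S$ that contains the names of $\rho$, $g$ and $g'$, and the sets $Q$ of the tests assigned to the large variables. Take $k=0$, $T_*=T$ and $\rho_*=\rho$.

As $S$ is closed, it suffices to consider $a,b\in\Lambda_S$ related in $[\![I]\!]\rho$. Let $H$ be a copy of $a$. It is an $i$-test, and it lies in $[\![I]\!]\rho$ by Lemma 5.1(4). We claim that
$$[\![O]\!](\rho,H)\subseteq\theta^{-1}[\![O]\!](\rho,a).$$

If $n>i$, then $(\rho,H)\rhd(\rho,a)$, and the claim is Lemma 5.1(2). If $n=i$, choose $a'$ with $\theta a'=a$. By Lemma 5.1(4), $H$ is related to $a'$, so $[\![O]\!](\rho,H)=[\![O]\!](\rho,a')$. Now $(\rho,a')\rhd(\rho,a)$, and Lemma 5.1(2) again gives the claim.

By the hypothesis and the claim, $(\theta g)\,\bot$ and $(\theta g')\,\bot$ are related in $[\![O]\!](\rho,a)$. By (R5) and upward closure, so are $g\,a$ and $g'b$. ∎

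**Lemma 5.4 (Test evaluation is correct).** *Let $\rho$ be a test environment for a node $T$.*

1. *If $T$ is not an arity, then $T;\rho\downarrow[\![T]\!]\rho$.*
2. *If $T$ is an arity of level $n$, then $T;\rho\downarrow A$, where $A$ is the iterated product $[\![T]\!]\rho$ with $\mathbb T_{i,n}$ in place of its final $\mathbb U_n$.*

*Proof.* We use induction on $T$. A small leaf evaluates by Theorem 4.3, so (T1) applies. The meaning of a large leaf comes from (E2), so (T2) applies. A universe of level at least $i$ is covered by (T3).

Suppose $T=\Pi(x{:}D).T'$ and $D$ is not an arity. Extending $\rho$ by any element of $[\![D]\!]\rho$ gives a test environment. So the induction hypotheses supply the premises of (T4).

Suppose $D$ is an arity of level $n$. On terms headed by $i$-tests of level $n$, the relations $\mathbb T_{i,n}$ and $\mathbb U_n$ coincide. By part 2 for $D$, rule (T5) therefore ranges over exactly the $i$-tests of level $n$ in $[\![D]\!]\rho$. By part 1 for $T'$ and Lemma 5.3, its result is $[\![T]\!]\rho$. ∎

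**Theorem 5.5 (Polar resizing).** *Let $\mathcal R$ be any set of triples $(\Delta,A,i)$ of $\mathsf T_0$ in which $A$ is judgmentally equal to an $i$-polar type over $\Delta$. Then $\mathsf T_0$ with all triples of $\mathcal R$ resized is consistent. In particular, $\mathsf T_1$ is consistent.*

*Proof.* Let $c$ resize $(\Delta,A,i)$, and let $\rho$ be a valid environment of $\Delta$. It is a test environment for $P_c$, since no bound variable is in scope. By Lemmas 5.2 and 5.4 and rule (E4),
$$c\,\rho\Downarrow_i[\![P_c]\!]\rho=[\![A]\!]\rho .$$
Related environments give $A$ the same meaning. So both $c:\Pi\Delta.\,\mathsf{Type}_i$ and $\Delta\vdash c\,\vec x\approx A:\mathsf{Type}_j$ are valid. The two sides of $c[\sigma]\approx c$ have the same erasure. With Theorem 4.3, every derivable judgment is valid.

Let $H$ be a name of level $0$ whose table sends the empty list to the empty candidate. Then $H\in\mathbb U_0$. A closed term $M$ of type $\Pi(X{:}\mathsf{Type}_0).X$ would put $|M|\,H$ in the empty candidate, which is impossible.

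By Lemma 3.3 and (F1), $\mathsf T_1$ is a theory of this form. ∎

Theorems 3.4 and 5.5 together give the main theorem.

## 6 Discussions

### 6.1 Why the Second Round Resists

The second round fails because Lemma 3.3 is about $\mathsf T_0$. After the first round, a small type can conceal a large universe, as $c_1X$ conceals $\mathsf{Type}_1\to X$. It can do so only while $X$ is small. Contravariance then widens the range of $X$, and the concealed universe reappears in a positive position of $\mathsf{Box}$.

In the model, the obstruction is a single inclusion. Lemma 5.1(3) uses $\theta^{-1}\mathbb U_i\subseteq\mathbb U_i$. A positive occurrence of $\mathsf{Type}_i$ would need the opposite inclusion. That inclusion is false, since $\theta$ sends most names of level $i$ to $\bot$.

### 6.2 Scaling Beyond Consistency

Our result is limited to the type formers of McTT$_\subseteq$, and it is not mechanized. We have not proved normalization or decidability of type checking for $\mathsf T_1$.

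Our resizing is also explicit: a constant is small and is equal to $A$. A silent rule would give $A$ itself the type $\mathsf{Type}_i$. Our model does not validate that rule, because the constant tells evaluation when to use tests. Removing the constants would require a further coherence argument.

## 7 Related Work

*Contravariant universe subtyping.* The base theory and facts (F1)–(F3) are due to Jiang and Hu [2026], who do not consider resizing. Coquand and Sterbac [2026] remark that contravariance fails in the set model but can be simulated by $\eta$-expansion. Such a simulation converts elements and leaves the level of the subtype unchanged. Miquel [2000] gives a model with subtyping, universes and an impredicative sort.

*Resizing and impredicativity.* Voevodsky [2011] proposed resizing rules, notably for propositions. Our criterion is polarity, and the resized types carry data. In an impredicative universe, a product is small when its output type is small. This is why the encodings of Awodey, Frey and Speight [2018] come with elimination into that universe. Theorem 5.5 also covers large output types.

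The closest proposal we know is Monnier's [2025] impredicative universe polymorphism. It places level-polymorphic types in low universes, partly in order to obtain encodings like those of Section 2.1. Monnier leaves open when that rule is consistent. Our levels are fixed, so we do not settle his question. The last step of Theorem 3.4 is the familiar paradox of a universe that is a retract of one of its members; Spiwack [2015] gives a general treatment.

*Models and genericity.* Quantifying over all candidates is Girard's [1972] method. Defining universes of PERs inductively follows Allen [1987]. Adding set-theoretic graphs to a term language follows Howe [1996], although our names have no reduction rules.

The idea that a polymorphic term can be judged on a generic instance appears in several places. These include the genericity theorem of Longo, Milsted and Soloviev [1993], the completeness results of Farkh and Nour [1997] for types with positive quantifiers, and the analysis of a fragment of System F by Altenkirch and Coquand [2001]. Lemma 5.1 is a principle of this kind for dependent types with universes and large elimination. We know of no earlier use of such a principle to lower the universe level of a type.

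## 8 Conclusion

Contravariant subtyping puts large types inside small ones. In McTT$_\subseteq$, all of these types can consistently be given small copies at once, because their large universes occur only negatively. The copies create new subtypes of small types, and resizing those yields Girard's paradox. The principle that subtypes of small types are small can therefore be granted for all subtypings of McTT$_\subseteq$, but it cannot hold throughout any consistent extension by such constants.
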